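\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathsf{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\hi}{\overline{x}}
\newcommand{\lo}{\underline{x}}
\newcommand{\ind}[1]{\mathbf{1}[\text{#1}]}

\begin{document}

\title{On the Size of 2-Values Games without Equilibria\\ under Unimodal Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a {\it 2-values} game every cost is $a$ or $b$, with $a<b$. Under a {\it unimodal valuation}, a player who pays $a$ with probability $x$ minimizes $\F(x)$, where $\F$ is concave with a unique maximum point, $\F(0)=b$ and $\F(1)=a$. Let $t=\sup\{x:\F(x)\ge b\}$. For $t\notin\{0,\frac12\}$, Georgiou, Mavronicolas and Monien constructed a 2-players game with $\lfloor 1/t\rfloor+2$ strategies and no $\F$-equilibrium. We ask how much smaller a counterexample can be.
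\begin{itemize}
\item With two players and $t\notin\{0,\frac12\}$, one row of their game can be deleted, and the resulting numbers of rows and columns are both optimal.
\item With three players, the least number of strategies is $\Theta(\log\log\frac1t)$ as $t\to0$.
\item With $\nu$ players and $n\ge2$ strategies, where $\nu$ exceeds an absolute constant, put $N=\nu(n-1)$. Every game has an $\F$-equilibrium if $t\le 2^{-(3\nu)^N}$, and some game has none if $2^{-(\nu/9)^N}<t<\frac12$.
\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{Motivation and Framework}

A risk-averse player may dislike a mixture of two strategies that she values equally. Crawford~\cite{C90} showed that this can leave a finite game without an equilibrium. Georgiou, Mavronicolas and Monien~\cite{GMM20} showed that two cost values $a<b$ suffice for the phenomenon. They work with {\it unimodal valuations} $\F$, a class containing expectation plus a positive multiple of the variance or of the standard deviation.

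Say that a player {\it wins} when her cost is $a$. Each unimodal valuation has a {\it threshold} $t\in[0,1]$: the player strictly prefers a sure loss to a lottery exactly when the lottery wins with a probability in $(0,t)$. A small threshold thus means a weak aversion to risk. In these terms, \cite{GMM20} proves the following for two players.
\begin{itemize}
\item If $t\notin\{0,\frac12\}$ and $m=\lfloor1/t\rfloor+1$, then an explicit $(m+1)\times(m+1)$ game $\mathsf{C}_m$ has no $\F$-equilibrium.
\item If $t\le\frac12$, then every $3\times3$ game has an $\F$-equilibrium.
\end{itemize}
So the counterexamples grow like $1/t$, while the existence theorem stops at three strategies. We study how far each of the two results can be improved. The answer depends sharply on the number of players.

\subsection{Contribution in More Detail}

All logarithms are to base $2$. For two players we obtain an exact answer.
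\begin{itemize}
\item Let $t>0$ and $m=\lfloor1/t\rfloor+1$. In a 2-players, 2-values game without $\F$-equilibrium, both players have at least $m$ strategies and one has at least $m+1$ (Theorem~\ref{thm:exist2}). For $t\ne\frac12$, the game $\mathsf{C}_m$ without its last row attains both bounds (Theorem~\ref{thm:no2}).
\end{itemize}
In particular, every $n\times n$ game has an $\F$-equilibrium when $\F(\frac1{n-1})\le b$. The case $n=3$ is the existence theorem quoted above. A third player permits far smaller counterexamples.
\begin{itemize}
\item For $0<t<\frac12$, there is a 3-players, 2-values game with at most $2\log\log\frac1t+15$ strategies per player and no $\F$-equilibrium. As $t\to0$, at least $(\frac16-o(1))\log\log\frac1t$ strategies are necessary (Theorem~\ref{thm:no3} and Corollary~\ref{cor:size}).
\end{itemize}
For example, under expectation plus $10^{-4}$ times the standard deviation, a 2-players counterexample needs $100{,}000{,}003$ strategies, whereas $15$ suffice for three players.

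Our main result treats players and strategies together. Let $\tau(\nu,n)$ be the infimum of the thresholds for which some 2-values game with $\nu$ players and $n$ strategies has no equilibrium. Let $N=\nu(n-1)$, the dimension of the space of mixed profiles.
\begin{itemize}
\item For all $\nu\ge3$ and $n\ge2$ with $N$ sufficiently large, $\log\log(1/\tau(\nu,n))=\Theta(N\log\nu)$, with absolute constants. For all sufficiently large $\nu$ and all $n\ge2$,
\[
2^{-(3\nu)^N}\ \le\ \tau(\nu,n)\ \le\ 2^{-(\nu/9)^N}\qquad\text{(Theorem~\ref{thm:main}).}
\]
\end{itemize}

The lower bound on $\tau$ follows from a known estimate in real algebraic geometry; the work lies in the games that match it. In these games, one player is offered a very small positive chance of winning, which she declines; once she declines, the chance becomes large. With three players, the difficulty is that she must also take part in computing the small number. With many players, repeated squaring gives only $2^{-2^{O(N)}}$. We use determinants instead, which let $K$ probabilities raise a number to the power $K!$.

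Our inexistence results do not cover $t=\frac12$, the case $\F(\frac12)=b$ that the impossibility result of~\cite{GMM20} also excludes.

\subsection{Other Related Work}

Equilibria for risk-averse players, and the hardness of deciding their existence, are studied in~\cite{FP10,MM16}. We know of no earlier bounds on the size of 2-values counterexamples beyond those in~\cite{GMM20}.

Encoding polynomial equations in Nash equilibria goes back to Bubelis~\cite{B79}; see also Datta~\cite{D03}. Etessami and Yannakakis~\cite{EY10} obtain doubly exponentially small quantities in 3-players games by repeated squaring. Doubly exponentially small probabilities also arise in stochastic games~\cite{ABCT25,HKM09}. In games with two strategies per player, factorial growth is known for the number of fully mixed equilibria~\cite{MM97} and for the algebraic degree of a unique equilibrium~\cite{OR26}. These two results do not concern the magnitude of the probabilities, which is what matters here.

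We borrow several devices. Imitation games are treated by McLennan and Tourky~\cite{MT10}, and pairs of players that compare two numbers by Daskalakis, Goldberg and Papadimitriou~\cite{DGP09}. Abbott, Kane and Valiant~\cite{AKV05} reduce general payoffs to two values by means of geometrically distributed probabilities; Lemma~\ref{lem:sim} is a many-players variant of that idea. The cyclic shift that forces full supports is the one in the games $\mathsf{D}_m$ of~\cite{GMM20}. The multilinearity of determinants of moments is classical, and is expressed by Heine's formula~\cite[Chapter~II]{S39}. Our existence theorem for three or more players rests on a bound of Jeronimo, Perrucci and Tsigaridas~\cite{JPT13}.

\subsection{Paper Organization}

Sections~\ref{sec:framework} and~\ref{sec:unimodal} contain the definitions and two general lemmas. The counterexamples are built in Section~\ref{sec:inexistence}. Section~\ref{sec:existence} proves the existence theorems and combines the two sides. Section~\ref{sec:conclusion} lists open problems.

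\section{Framework}
\label{sec:framework}

\subsection{Definitions and Preliminaries}

A {\it 2-values game} has finitely many players, each with a finite set of strategies and a cost in $\{a,b\}$ at every pure profile. It is an {\it $n$-strategies} game if no player has more than $n$ strategies. We describe a game by saying when each player wins.

In a mixed profile $\mathbf{p}=\langle p_1,\dots,p_\nu\rangle$ the players randomize independently. We write $\sigma(p_k)$ for the support of $p_k$, and $x_k(\mathbf{p})$ for the probability that player $k$ wins. With $s$ ranging over her pure strategies, set
\[
\lo_k=\min_s x_k(s,\mathbf{p}_{-k}),\qquad \hi_k=\max_s x_k(s,\mathbf{p}_{-k}).
\]
Her mixed strategies achieve exactly the winning probabilities in $[\lo_k,\hi_k]$. An {\it $\E$-best response} minimizes the expected cost, so it wins with probability $\hi_k$. An {\it $\E$-equilibrium} is a profile of $\E$-best responses; one exists by Nash's theorem~\cite{N51}.

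Let $[n]=\{1,\dots,n\}$, let $\mathbb{Z}_n=\{0,\dots,n-1\}$ with addition modulo $n$, and let $y^+=\max\{y,0\}$. We repeatedly use that a nonempty set $I\subseteq\mathbb{Z}_n$ with $I\subseteq I+1$ equals $\mathbb{Z}_n$.

\subsection{Simulating Integer Payoffs}

A few additional players allow two cost values to represent very large integers.

\begin{lemma}
\label{lem:sim}
Let $n\ge2$ and $\rho\ge1$. Let $\mathsf{H}$ be an $n$-strategies game in which one distinguished player has costs in $\{a,b\}$ and all other players have integer payoffs in $[0,n^{2^\rho})$. By adding $2\rho+4$ players and replacing the payoffs with costs, one obtains a 2-values, $n$-strategies game $\mathsf{G}$ in which the costs of the distinguished player are unchanged and:
\begin{enumerate}[(1)]
\item Every non-distinguished player $k$ of $\mathsf{G}$ has $\hi_k\ge\frac1n$ at every mixed profile.
\item If all non-distinguished players of $\mathsf{G}$ play $\E$-best responses, then all non-distinguished players of $\mathsf{H}$ maximize their expected payoffs in $\mathsf{H}$.
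\end{enumerate}
\end{lemma}

\begin{proof}
We describe $\mathsf{G}$ in four steps, and analyze it under the hypothesis of (2).

\smallskip\noindent\underline{A die.}
Add two players with strategies $\mathbb{Z}_n$. The first, the {\it die}, wins iff she matches the second. The second wins iff she plays the die's strategy plus one. Their supports satisfy $\sigma\subseteq\sigma'\subseteq\sigma+1$, so both are full. The second player is therefore indifferent, and the die is uniform.

\smallskip\noindent\underline{Coins.}
Add {\it coins} $c_0,\dots,c_\rho$ and an {\it inspector} for each, all with strategies $\{0,1\}$. Let $A_0^1$ be the sure event and $A_0^0$ the event that the die shows $0$. For $i\ge1$, let $A_i^s$ be the event $c_0=\dots=c_{i-1}=s$. A coin wins iff she differs from her inspector. The inspector of $c_i$ wins with strategy $s$ iff $c_i=s$ and $A_i^{1-s}$ occurs.

If an inspector strictly preferred $s$, her coin would play $1-s$, and $s$ would never win. Hence all inspectors are indifferent. By induction on $i$, both events $A_i^s$ have positive probability and
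\[
\frac{\Pr[c_i=1]}{\Pr[c_i=0]}=\frac{\Pr[A_i^1]}{\Pr[A_i^0]}.
\]
These odds are $n$ for $i=0$ and $n^{2^{i-1}}$ for $i\ge1$. So $J=\sum_{i=1}^{\rho}2^{i-1}c_i$ satisfies $\Pr[J=j]=n^j/Z$ for $0\le j<2^\rho$, where $Z$ is a normalizing constant.

\smallskip\noindent\underline{Payoffs.}
Suppose that a player of $\mathsf{H}$ has payoff $w=\sum_jw_jn^j$, written in base $n$, at some pure profile. Let her win iff the die shows a number smaller than $w_J$. This has probability $w/(nZ)$. Her winning probability is thus proportional to her expected payoff, which gives (2).

\smallskip\noindent\underline{Padding.}
Whenever a non-distinguished player has no winning strategy against a pure profile of the others, let all her strategies win against it. This adds the same amount to the winning probabilities of all her strategies, so her $\E$-best responses do not change. These probabilities now sum to at least $1$, which gives (1).
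\end{proof}

\section{Unimodal Valuations}
\label{sec:unimodal}

\subsection{Definitions}

Following~\cite{GMM20}, a {\it unimodal valuation} is a concave function $\F:[0,1]\to\mathbb{R}$ with a unique maximum point, $\F(0)=b$ and $\F(1)=a$. An {\it $\F$-best response} of player $k$ minimizes $\F(x_k(p_k,\mathbf{p}_{-k}))$ over her mixed strategies $p_k$. An {\it $\F$-equilibrium} is a profile of $\F$-best responses.

\begin{center}
\fbox{\begin{minipage}{6in}
\begin{definition}[Threshold]
The \textbf{threshold} of a unimodal valuation $\F$ is
\[
t=t(\F)=\sup\{x\in[0,1]:\F(x)\ge b\}.
\]
For $\nu,n\ge2$, let $\tau(\nu,n)$ be the infimum of $t(\F)$ over all $\F$ for which some $\nu$-players, 2-values, $n$-strategies game has no $\F$-equilibrium, with $\inf\emptyset=1$.
\end{definition}
\end{minipage}}
\end{center}

From now on, $\F$ is a unimodal valuation and $t$ is its threshold. Duplicating a strategy does not affect the existence of an $\F$-equilibrium. Neither does adding a {\it dummy} player, who has constant cost and influences nobody.

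\subsection{Examples}

Expectation plus $\gamma>0$ times the standard deviation gives
$\F(x)=b-(b-a)x+\gamma(b-a)\sqrt{x(1-x)}$, with $t=\gamma^2/(1+\gamma^2)$. So every threshold in $(0,1)$ occurs. Expectation plus $\gamma$ times the variance gives
$\F(x)=b-(b-a)x+\gamma(b-a)^2x(1-x)$, with $t=\bigl(1-\frac1{\gamma(b-a)}\bigr)^+$.

\subsection{Properties}

The next lemma is all that we use about $\F$.

\begin{lemma}
\label{lem:br}
Fix a player $k$ and the mixed strategies of the others.
\begin{enumerate}[(a)]
\item Every $\F$-best response wins with probability $\lo_k$ or $\hi_k$.
\item If $\hi_k\ge t$ or $\hi_k=\lo_k$, then every $\E$-best response is an $\F$-best response.
\item If $\hi_k>t$ or $\hi_k=1$, then every $\F$-best response is an $\E$-best response.
\item If $\lo_k=0$, then no $\F$-best response wins with a probability in $(0,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
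By concavity, $\F$ increases strictly up to its unique maximum point $x_0$ and decreases strictly afterwards. This gives (a). It also shows that $\F>b$ on $(0,t)$, which gives (d). Since $t\ge x_0$, the function $\F$ decreases strictly on $[t,1]$. Moreover $\F(t)\le b$: this is clear for $t\in\{0,1\}$, and otherwise follows from continuity on $(0,1)$. So if $\hi_k\ge t$, then $\hi_k$ minimizes $\F$ on $[0,\hi_k]$. If $\hi_k>t$ or $\hi_k=1$, then $\F(\hi_k)<b$, and this minimizer is unique. The case $\hi_k=\lo_k$ is trivial, so (b) and (c) follow.
\end{proof}

\section{Inexistence of Equilibria}
\label{sec:inexistence}

\subsection{Two Players}

For $m\ge2$, let $\mathsf{C}_m^-$ have rows $\mathbb{Z}_m$ and columns $\mathbb{Z}_m\cup\{*\}$. The row player wins exactly at the entries $(i,i)$ and at $(0,*)$. The column player wins exactly at the entries $(i,i+1)$. This is the game $\mathsf{C}_m$ of~\cite{GMM20} without its last row. For example,
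\[
\mathsf{C}_2^-=\begin{pmatrix}(a,b)&(b,a)&(a,b)\\(b,a)&(a,b)&(b,b)\end{pmatrix}.
\]

\begin{theorem}
\label{thm:no2}
If $t\notin\{0,\frac12\}$ and $m=\lfloor1/t\rfloor+1$, then $\mathsf{C}_m^-$ has no $\F$-equilibrium.
\end{theorem}

\begin{proof}
We have $\frac1m<t\le\frac1{m-1}$. Suppose that $\langle p_1,p_2\rangle$ is an $\F$-equilibrium. The column player has $\lo_2=0$ and $\hi_2=\max_ip_1(i)>0$. Lemma~\ref{lem:br}(a) leaves two cases.
\begin{enumerate}[(1)]
\item \underline{The column player wins with probability $0$.}
By Lemma~\ref{lem:br}(c), $p_1$ is not pure and $\max_ip_1(i)\le t$. So $|\sigma(p_1)|\ge1/t\ge m-1$.

If $|\sigma(p_1)|=m$, then $p_2$ is the pure strategy $*$. Lemma~\ref{lem:br}(c) then makes $p_1$ pure, a contradiction.

If $|\sigma(p_1)|=m-1$, then $t=\frac1{m-1}$. As $p_1$ is not pure and $t\ne\frac12$, we get $m-1\ge3$. Only two columns never win against $p_1$, so $|\sigma(p_2)|\le2$ and $\hi_1\ge\frac12>t$. By Lemma~\ref{lem:br}(c), $p_1$ uses only rows that can win against $p_2$. There are at most two such rows, a contradiction.

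\item \underline{The column player wins with probability $\hi_2$.}
Let $I$ be the set of rows of largest probability. Then $\sigma(p_2)\subseteq I+1$. By Lemma~\ref{lem:br}(d), $\hi_2\ge t>\frac1m$. Hence $I\ne\mathbb{Z}_m$, and $\lo_1=0$.

If the row player won with probability $\hi_1$, we would have $I\subseteq\sigma(p_1)\subseteq\sigma(p_2)\subseteq I+1$, which is impossible. So she wins with probability $0$, and the two supports are disjoint. By Lemma~\ref{lem:br}(c), $p_2$ is not pure and $\max_jp_2(j)\le t$, so $|\sigma(p_2)|\ge m-1$. Thus $p_1$ is pure. But then $\sigma(p_2)\subseteq I+1$ makes $p_2$ pure, a contradiction.\qedhere
\end{enumerate}
\end{proof}

\subsection{Three Players}

Fix $L\ge2$. In the game $\mathsf{Q}_L$, player 3 has the strategies $S=\{\bot,0,1,\dots,L\}$. Players 1 and 2 evaluate a circuit whose input is her mixed strategy. Each of them has $2L+3$ strategies, called {\it gates} and ordered as
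\[
o<c_1<\dots<c_L<d_1<\dots<d_L<f<g.
\]
For gates $r<s$ we specify a set $T(s,r)\subseteq S$. The nonempty ones are
\[
\begin{array}{ll}
T(c_i,o)=S\setminus\{i\},\qquad T(d_i,c_i)=T(f,d_i)=S &\quad(1\le i\le L),\\[2pt]
T(d_i,o)=T(d_i,c_{i-1})=S\setminus\{i-1\}&\quad(2\le i\le L),\\[2pt]
T(d_1,o)=\{1\},\qquad T(f,c_L)=T(g,f)=S.
\end{array}
\]
When players 1, 2 and 3 choose $r$, $s$ and $i$, respectively:
\begin{itemize}
\item Player 1 wins iff $r=s$.
\item Player 2 {\it loses} iff $r=s$, or $r<s$ and $i\in T(s,r)$.
\item Player 3 wins iff $i=0$ and $r\in\{g,c_L\}$, or $i\in[L]$ and $r\in\{g,d_i\}$.
\end{itemize}

\begin{lemma}
\label{lem:circuit}
Suppose that players 1 and 2 play $\E$-best responses in $\mathsf{Q}_L$, and write $z_i=p_3(i)$. Then $p_1(o)\ge\frac1{2L+3}$, and the ratios $u(s)=p_1(s)/p_1(o)$ satisfy
\begin{gather*}
u(c_i)=z_i,\qquad u(d_1)=(1-2z_1)^+,\qquad u(d_i)=(z_{i-1}^2-z_i)^+\quad(i\ge2),\\
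u(g)=\min\Bigl\{1,\ z_L+\sum_{i=1}^Lu(d_i)\Bigr\}>0 .
\end{gather*}
\end{lemma}

\begin{proof}
With gate $s$, player 2 loses with probability
\[
\lambda(s)=p_1(s)+\sum_{r<s}p_3(T(s,r))\,p_1(r).
\]
We have $\sigma(p_1)\subseteq\sigma(p_2)$, so every $s\in\sigma(p_1)$ minimizes $\lambda$. For such an $s$ we get $p_1(s)\le\lambda(s)\le\lambda(o)=p_1(o)$. Hence $p_1(o)\ge\frac1{2L+3}$. In particular $o\in\sigma(p_1)$, and the minimum of $\lambda$ is $p_1(o)$. So $\lambda(s)\ge p_1(o)$ for every gate $s$, with equality if $p_1(s)>0$. Equivalently,
\[
u(s)=\Bigl(1-\sum_{r<s}p_3(T(s,r))\,u(r)\Bigr)^+ .
\]
Since $u(o)=1$, this gives the stated values of $u(c_i)$ and $u(d_1)$. For $i\ge2$ it gives
\[
u(d_i)=\bigl(1-(1-z_{i-1})-(1-z_{i-1})z_{i-1}-z_i\bigr)^+=(z_{i-1}^2-z_i)^+ .
\]
Finally, $u(f)=(1-z_L-\sum_iu(d_i))^+$ and $u(g)=1-u(f)$. If all $u(d_i)$ vanish, then $z_1\ge\frac12$ and $z_i\ge z_{i-1}^2$ for $i\ge2$, so $z_L>0$. Hence $u(g)>0$ in every case.
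\end{proof}

\begin{proposition}
\label{prop:Q}
If $(L+2)\,2^{-2^{L-1}}<t<\frac1{2L+3}$, then $\mathsf{Q}_L$ has no $\F$-equilibrium.
\end{proposition}

\begin{proof}
Suppose that $\mathbf{p}$ is an $\F$-equilibrium. Clearly $\hi_1\ge\frac1{2L+3}>t$. Player 2 wins with $g$ when player 1 plays $o$, and wins with $o$ otherwise; so $\hi_2\ge\frac12>t$. By Lemma~\ref{lem:br}(c), both play $\E$-best responses, and Lemma~\ref{lem:circuit} applies. The strategies $\bot$, $0$ and $i\in[L]$ of player 3 win with the respective probabilities
\[
0,\qquad p_1(o)\bigl(u(g)+z_L\bigr),\qquad p_1(o)\bigl(u(g)+u(d_i)\bigr).
\]
All but the first are positive. Lemma~\ref{lem:br}(a) leaves two cases.
\begin{enumerate}[(1)]
\item \underline{Player 3 plays $\bot$ with probability $1$.}
Then $u(d_1)=1$, so $\hi_3\ge p_1(o)>t$. This contradicts Lemma~\ref{lem:br}(c).

\item \underline{Player 3 plays an $\E$-best response.}
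Then $z_\bot=0$. Put $\delta=\max\{z_L,u(d_1),\dots,u(d_L)\}$, which is positive because $u(g)>0$. For each $i\in[L]$, either $z_i=0$ or $u(d_i)=\delta>0$. Therefore $z_1\le\frac12$ and $z_i\le z_{i-1}^2$ for $i\ge2$, so that $z_i\le2^{-2^{i-1}}\le2^{-i}$. It follows that $z_0>0$. Strategy $0$ is thus optimal, which means that $\delta=z_L$. We obtain
\[
0<\hi_3\le u(g)+z_L\le(L+2)\,z_L<t,
\]
contradicting Lemma~\ref{lem:br}(d).\qedhere
\end{enumerate}
\end{proof}

For $L=6$, the game has $15$ strategies and covers $2^{-29}<t<\frac1{15}$. This includes the example in the Introduction, where $t=1/(10^8+1)$.

\begin{theorem}
\label{thm:no3}
Let $\nu\ge3$ and $n\ge15$. If $2^{-2^{n/2-4}}<t<\frac12$, then some $\nu$-players, 2-values, $n$-strategies game has no $\F$-equilibrium.
\end{theorem}

\begin{proof}
We may add dummy players. If $t\ge\frac1{13}$, Theorem~\ref{thm:no2} gives a game with at most $15$ strategies. Otherwise, take the least $L\ge5$ with $t>2^{-2^{L-2}}$. Then $L\le\lfloor\frac{n-3}2\rfloor$, so $2L+3\le n$. Also $(L+2)2^{-2^{L-1}}\le2^{-2^{L-2}}<t$. If $L=5$, then $t<\frac1{13}=\frac1{2L+3}$. If $L\ge6$, minimality gives $t\le2^{-2^{L-3}}<\frac1{2L+3}$. Now apply Proposition~\ref{prop:Q}.
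\end{proof}

\subsection{Many Players}

Expected payoffs are multilinear, so they cannot contain a power of one player's probability. We first construct multilinear equations that nevertheless force high powers. Throughout this subsection, $K\ge2$ is an integer and $B=K^{4K^2}$.

\begin{lemma}
\label{lem:det}
There are an integer $D\in[1,B]$ and polynomials $P_1,\dots,P_K\in\mathbb{Z}[y_1,\dots,y_K,u]$, each the sum of a multilinear polynomial in $y$ and an integer multiple of $u$, such that for all $y\in[-1,1]^K$ and $|u|\le K$:
\begin{enumerate}[(1)]
\item $|P_i(y,u)|\le B$ for all $i$.
\item If $u>0$, $\Gamma\ge2B$ and $\Gamma D\,y_i=P_i(y,u)$ for all $i$, then $0<\sum_iy_i\le(u/2)^{K!}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the moments and their determinants
\[
M_j=\sum_{i=1}^Ki^{\,j}y_i\quad(0\le j\le2K-2),\qquad
\Delta_d=\det\bigl(M_{d-1+r-s}\bigr)_{1\le r,s\le d}\quad(2\le d\le K).
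\]
The variable $y_i$ enters this matrix as a multiple of the rank-one matrix $(i^{\,d-1+r-s})_{r,s}$. Hence $\Delta_d$ is affine in each $y_i$, that is, multilinear.

We have $|M_j|\le K^{2K-1}$. Put $B_0=K^{2K^2}$, so that $K!\,(K^{2K-1})^K\le B_0$. In the expansion of $\Delta_d$, the identity permutation contributes $M_{d-1}^d$. Every other permutation uses an entry with $r<s$, which is a moment of index at most $d-2$. Therefore
\begin{equation}
\label{eq:det}
|\Delta_d|\le B_0\qquad\text{and}\qquad|\Delta_d-M_{d-1}^d|\le B_0\max_{j\le d-2}|M_j| .
\end{equation}

Let $V=(i^{\,j})$ be the Vandermonde matrix with rows $j=0,\dots,K-1$ and columns $i\in[K]$. Its minors have absolute value at most $K!\,K^{(K-1)K}\le K^{K^2}$. Set
\[
D=\det V>0,\qquad (P_1,\dots,P_K)^{\mathsf T}=\operatorname{adj}(V)\,(\Delta_2,\dots,\Delta_K,u)^{\mathsf T}.
\]
Then $|P_i|\le K\cdot K^{K^2}B_0\le B$, which is (1).

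For (2), multiply the equations by $V/D$ to obtain
\[
\Gamma M_{d-2}=\Delta_d\quad(2\le d\le K),\qquad\Gamma M_{K-1}=u .
\]
In particular, $|M_j|\le1$ for $j\le K-1$. We show by induction on $d=2,\dots,K$ that
\begin{equation}
\label{eq:chain}
M_{d-1}^d=\theta_dM_{d-2}\quad\text{for some }\theta_d\ge1 .
\end{equation}
Note that \eqref{eq:chain} implies $|M_{d-2}|\le|M_{d-1}|$. So at step $d$ we know that $|M_0|\le\dots\le|M_{d-2}|$, and \eqref{eq:det} gives $|\Gamma M_{d-2}-M_{d-1}^d|\le B_0|M_{d-2}|$. This yields \eqref{eq:chain}, since $\Gamma-B_0\ge1$.

Now $0<M_{K-1}\le u/2$. Applying \eqref{eq:chain} for $d=K,K-1,\dots,2$ gives $0<M_{d-2}\le M_{d-1}^d$ at each step. Hence $0<M_0\le(u/2)^{K!}$.
\end{proof}

Next we enforce $\Lambda=3(n-1)$ successive copies of these equations, for any $n\ge2$, in a game $\mathsf{R}_{K,n}$ with integer payoffs. Its $3K$ players are the pairs $(h,i)$ with $h\in[3]$ and $i\in[K]$; we call $h$ the {\it block}. Each has the strategies $\mathbb{Z}_n$. For $h\in[3]$ and $j\in[n-1]$, put $\ell=(h-1)(n-1)+j$, and define the following functions of the pure profile:
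\[
Y^\ell_i=\ind{$(h,i)$ plays $j$}-\ind{$(h,i)$ plays $0$},\qquad
U^\ell=\sum_{i=1}^KY_i^\ell,\qquad
\psi_{h,i,j}=P_i(Y^\ell,U^{\ell-1}).
\]
Here $U^0=1$, and we also set $\psi_{h,i,0}=0$.

The {\it successor} of $(h,i)$ is $(h+1,i)$ if $h\le2$, and $(1,i)$ if $h=3$. She {\it names} $j\in\mathbb{Z}_n$ by playing $j$ if $h\le2$, and by playing $j+1$ if $h=3$. With $\Gamma=3nB$, her payoff for naming $j$ is
\begin{equation}
\label{eq:payoff}
B+\Gamma D\cdot\ind{$(h,i)$ plays $j$}-\psi_{h,i,j}.
\end{equation}
This is an integer in $[0,4nB^2]$. The function $\psi_{h,i,j}$ depends only on block $h$ and, if $h>1$, on block $h-1$. So it does not depend on the successor's own strategy.

\begin{lemma}
\label{lem:ring}
Suppose that all players of $\mathsf{R}_{K,n}$ maximize their expected payoffs. Then the expectation $\eta$ of $U^\Lambda$ satisfies $0<\eta\le2^{-(K!)^\Lambda}$.
\end{lemma}

\begin{proof}
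By Lemma~\ref{lem:det}(1), naming a strategy of probability $0$ earns at most $2B$. Naming one of probability at least $\frac1n$ earns at least $\Gamma D/n\ge3B$. So the successor of $(h,i)$ names only strategies in $\sigma(p_{h,i})$. This gives
\[
\sigma(p_{3,i})\subseteq\sigma(p_{2,i})\subseteq\sigma(p_{1,i})\subseteq\sigma(p_{3,i})+1 .
\]
All supports are therefore full, and every player is indifferent among her strategies.

Let $y^\ell$ and $u_\ell$ be the expectations of $Y^\ell$ and $U^\ell$. The variables $Y^\ell_1,\dots,Y^\ell_K$ belong to distinct players, so they are independent. By the form of $P_i$, the expectation of $\psi_{h,i,j}$ is $P_i(y^\ell,u_{\ell-1})$. Indifference between naming $j$ and naming $0$ in \eqref{eq:payoff} now reads
\[
\Gamma D\,y_i^\ell=P_i(y^\ell,u_{\ell-1}).
\]
Starting from $u_0=1$, Lemma~\ref{lem:det}(2) gives $0<u_\ell\le(u_{\ell-1}/2)^{K!}$ for $\ell=1,\dots,\Lambda$. Hence $0<u_\Lambda\le2^{-(K!)^\Lambda}$.
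\end{proof}

It remains to turn $\eta$ into the winning probability of a player who can decline it.

\begin{theorem}
\label{thm:nomany}
There is a constant $\nu_0$ such that the following holds for all $\nu\ge\nu_0$ and $n\ge2$, with $N=\nu(n-1)$. If $2^{-(\nu/9)^N}<t<\frac12$, then some $\nu$-players, 2-values, $n$-strategies game has no $\F$-equilibrium.
\end{theorem}

\begin{proof}
Set $K=\lfloor(\nu-6\log\nu-15)/3\rfloor$. Then
\[
(K!)^3\ge(K/e)^{3K}=\Bigl(\frac{\nu}{3e}\Bigr)^{\nu}2^{-O(\log^2\nu)}.
\]
As $3e<9$, we can choose $\nu_0\ge18$ such that $K\ge2$ and $(K!)^3\ge(\nu/9)^\nu$ for all $\nu\ge\nu_0$. Thus $(K!)^\Lambda\ge(\nu/9)^N$.

We may assume that $n\ge2$ is the least integer satisfying the hypothesis on $t$. Then $t<\frac1n$. For $n=2$ this is assumed, and for $n\ge3$ minimality gives $t\le2^{-2^{n-2}}<\frac1n$.

\smallskip\noindent\underline{The game.}
Extend $\mathsf{R}_{K,n}$ by three players with strategies $\{0,1\}$.
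\begin{itemize}
\item The {\it investor} wins iff both she and the signal play $1$.
\item The {\it signal} has payoff $1$ if she matches the monitor, and $0$ otherwise.
\item The {\it monitor} has payoff $K+U^\Lambda+\ind{the investor plays $0$}$ for strategy $1$, and payoff $K+\ind{the signal plays $1$}$ for strategy $0$.
\end{itemize}
All payoffs are integers in $[0,4nB^2]$. Let $\rho=\lceil3\log K\rceil+3$. Then $2^\rho-1\ge8K^3-1>\log(4B^2)$, so $4nB^2<n^{2^\rho}$. Apply Lemma~\ref{lem:sim} with the investor as the distinguished player. The resulting 2-values game has
\[
3K+2\rho+7\le3K+6\log K+15\le\nu
\]
players. Dummy players make up the difference, so it suffices to treat this game.

\smallskip\noindent\underline{There is no equilibrium.}
Suppose that an $\F$-equilibrium exists. Since $t<\frac1n$, Lemmas~\ref{lem:sim}(1) and~\ref{lem:br}(c) show that all players other than the investor play $\E$-best responses. By Lemma~\ref{lem:sim}(2), the signal, the monitor and the players of $\mathsf{R}_{K,n}$ maximize their expected payoffs. Lemma~\ref{lem:ring} gives $0<\eta<t$.

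Let $\varepsilon$ be the probability that the signal plays $1$, and $q$ the probability that the investor plays $0$. If $\varepsilon>\eta+q$, then the monitor plays $0$, and so does the signal, which is absurd. If $\varepsilon<\eta+q$, then both play $1$. Hence
\begin{equation}
\label{eq:eps}
\varepsilon=\min\{1,\eta+q\}>0 .
\end{equation}
The two strategies of the investor win with probabilities $0$ and $\varepsilon$. By Lemma~\ref{lem:br}(a), $q\in\{0,1\}$. If $q=1$, then $\varepsilon=1$, contradicting Lemma~\ref{lem:br}(c). If $q=0$, she wins with probability $\eta\in(0,t)$, contradicting Lemma~\ref{lem:br}(d).
\end{proof}

The game in this proof is defined for every $n\ge2$, and \eqref{eq:eps} also holds in each of its $\E$-equilibria. There $\varepsilon>0$ forces $q=0$, and so $\varepsilon=\eta$. This has a consequence for ordinary Nash equilibria.

\begin{corollary}
\label{cor:nash}
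For $\nu\ge\nu_0$ and $n\ge2$, there is a $\nu$-players, 2-values, $n$-strategies game in which every $\E$-equilibrium uses some strategy with a positive probability of at most $2^{-(\nu/9)^{\nu(n-1)}}$.
\end{corollary}

\section{Existence of Equilibria}
\label{sec:existence}

\subsection{Two Players}

We show that neither dimension of $\mathsf{C}_m^-$ can be reduced.

\begin{theorem}
\label{thm:exist2}
A 2-players, 2-values game with $r$ rows and $n\ge r$ columns has an $\F$-equilibrium if $t\le\frac1r$, and also if $r=n\ge2$ and $t\le\frac1{n-1}$. Consequently, for $t>0$, such a game without $\F$-equilibrium has $r\ge\lfloor1/t\rfloor+1$ and $n\ge\lfloor1/t\rfloor+2$.
\end{theorem}

\begin{proof}
At a pure profile, each player has $\hi_k=1$ or $\hi_k=\lo_k=0$. So a pure $\E$-equilibrium is an $\F$-equilibrium by Lemma~\ref{lem:br}(b). Assume that there is none, and let $\langle p_1,p_2\rangle$ be an $\E$-equilibrium.

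Call a strategy {\it closed} if the opponent has no winning reply to it. We claim that the supports contain no closed strategy. Suppose that the column $j\in\sigma(p_2)$ is closed. The column player wins nowhere in column $j$, since such an entry would be a pure $\E$-equilibrium. Hence $\hi_2=0$, and every row $i\in\sigma(p_1)$ is closed. But then $(i,j)$ is a pure $\E$-equilibrium. The argument for rows is symmetric.

By the claim, $\hi_2\ge\max_ip_1(i)\ge\frac1r$ and $\hi_1\ge\max_jp_2(j)$. Moreover, the winning probabilities of the $r$ rows sum to at least $1$, so $\hi_1\ge\frac1r$. If $t\le\frac1r$, Lemma~\ref{lem:br}(b) finishes the proof.

Now let $r=n$ and $t\le\frac1{n-1}$. By Lemma~\ref{lem:br}(b) and symmetry, we may assume that $\hi_1<\frac1{n-1}$. Then $p_2$ has full support. So no column is closed, and $\lo_2=\hi_2$.

Fix a row $i$. The winning probabilities of the other $n-1$ rows sum to less than $1$. Hence there is a column against which none of them wins, and row $i$ is the only winning reply to it. Distinct rows yield distinct columns in this way. After renumbering the columns, the row player therefore wins exactly on the diagonal.

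Let $\widehat p_2$ be uniform on $\sigma(p_1)$, and consider $\langle p_1,\widehat p_2\rangle$. Since $p_1$ is unchanged, we still have $\lo_2=\hi_2$. Also, $p_1$ is an $\E$-best response to $\widehat p_2$, with $\hi_1=1/|\sigma(p_1)|$. If $|\sigma(p_1)|=n$, then $\lo_1=\hi_1$; otherwise $\hi_1\ge\frac1{n-1}\ge t$. By Lemma~\ref{lem:br}(b), $\langle p_1,\widehat p_2\rangle$ is an $\F$-equilibrium.
\end{proof}

\subsection{Three or More Players}

We use the following part of~\cite[Theorem~1]{JPT13}.

\begin{proposition}[Jeronimo, Perrucci and Tsigaridas]
\label{prop:jpt}
Let $X\subseteq\mathbb{R}^N$, with $N\ge2$, be defined by $m$ polynomial equations and weak inequalities, and let $g$ be a further polynomial. Suppose that all these polynomials have degree at most an even integer $d$, and integer coefficients of absolute value at most $H$. If the minimum of $g$ over a compact connected component of $X$ is nonzero, then its absolute value is at least
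\[
\bigl(2^{4-N/2}\,\widetilde H\,d^N\bigr)^{-N2^Nd^N},\qquad\text{where }\widetilde H=\max\{H,2N+2m\}.
\]
\end{proposition}

\begin{theorem}
\label{thm:existmany}
Let $\nu\ge3$, $n\ge2$ and $N=\nu(n-1)$, and let $d$ be the even number in $\{\nu-1,\nu\}$. Every $\nu$-players, 2-values, $n$-strategies game has an $\E$-equilibrium whose nonzero probabilities are all at least $\pi=2^{-2N^3(2d)^N}$. If $t\le2^{-2N^4(2d)^N}$, then this profile is an $\F$-equilibrium.
\end{theorem}

\begin{proof}
By duplicating strategies, assume that every player has the strategies $\mathbb{Z}_n$. Choose an $\E$-equilibrium $\mathbf{p}$ minimizing $\sum_k|\sigma(p_k)|$. Describe a profile $\mathbf{q}$ by the $N$ variables $q_k(s)$ with $s\ne0$, substituting $q_k(0)=1-\sum_{s\ne0}q_k(s)$. Let $X$ be defined by the following conditions for all players $k$:
\[
\begin{array}{ll}
q_k(s)=0&\quad\text{for }s\notin\sigma(p_k),\\[2pt]
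q_k(s)\ge0\ \text{ and }\ x_k(s,\mathbf{q}_{-k})-x_k(s',\mathbf{q}_{-k})\ge0&\quad\text{for }s\in\sigma(p_k),\ s'\ne s.
\end{array}
\]
The set $X$ is compact and contains $\mathbf{p}$. Its points are $\E$-equilibria, and by minimality they have the same supports as $\mathbf{p}$. So for $s\in\sigma(p_k)$, the polynomial $g=q_k(s)$ has a positive minimum on the component containing $\mathbf{p}$.

There are at most $\nu n^2\le2N^2$ conditions, each of degree at most $\nu-1\le d$. Each coefficient is a signed sum of at most $2^{\nu-1}$ numbers from $\{-1,0,1\}$. Since $N\ge3$ and $d\le\nu\le N$, we have $\widetilde H\le4^N$ and
\[
\log\bigl(2^{4-N/2}\widetilde Hd^N\bigr)\le4+\tfrac32N+N\log N\le2N^2 .
\]
Proposition~\ref{prop:jpt} gives $p_k(s)\ge\pi$.

At $\mathbf{p}$, each $\hi_k$ is a sum of products of $\nu-1$ probabilities. So either $\hi_k=\lo_k=0$, or $\hi_k\ge\pi^{\nu-1}\ge\pi^N$. If $t\le\pi^N$, Lemma~\ref{lem:br}(b) applies to every player.
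\end{proof}

\subsection{Combining the Bounds}

\begin{theorem}
\label{thm:main}
Let $n\ge2$ and $N=\nu(n-1)$. There are absolute constants $\nu_1$, $N_1$ and $c,C>0$ such that:
\begin{enumerate}[(i)]
\item $\tau(2,n)=\frac1{n-1}$.
\item If $\nu\ge\nu_1$, then $2^{-(3\nu)^N}\le\tau(\nu,n)\le2^{-(\nu/9)^N}$.
\item If $\nu\ge3$ and $N\ge N_1$, then $cN\log\nu\le\log\log(1/\tau(\nu,n))\le CN\log\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Recall that every threshold in $(0,1)$ occurs. For (i), use Theorem~\ref{thm:exist2} and, if $n\ge3$, Theorem~\ref{thm:no2} with $t$ slightly above $\frac1{n-1}$. Part (ii) follows from Theorems~\ref{thm:nomany} and~\ref{thm:existmany}, because $2N^4(2\nu)^N\le(3\nu)^N$ for large $N$, and $N\ge\nu$. We may take $\nu_1\ge81$.

The upper bound in (iii) follows from Theorem~\ref{thm:existmany}. For $\nu\ge\nu_1$, the lower bound follows from (ii). For $3\le\nu<\nu_1$, a large $N$ forces a large $n$. Then Theorem~\ref{thm:no3} gives $\log\log(1/\tau(\nu,n))\ge\frac n2-4$, while $N\log\nu\le n\,\nu_1\log\nu_1$.
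\end{proof}

Solving for the size of the game instead, we obtain:

\begin{corollary}
\label{cor:size}
Let $0<t<\frac12$, and consider 2-values games without $\F$-equilibrium. With $o(1)$ referring to $t\to0$:
\begin{enumerate}[(i)]
\item For two players, the least possible $n$ is $\lfloor1/t\rfloor+2$.
\item For three players, the least possible $n$ lies between $(\frac16-o(1))\log\log\frac1t$ and $2\log\log\frac1t+15$.
\item For $n=2$, the least possible number of players is $(1+o(1))\,\dfrac{\log\log(1/t)}{\log\log\log(1/t)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Theorems~\ref{thm:no2} and~\ref{thm:exist2}. For (ii), Theorem~\ref{thm:no3} gives the upper bound, and Theorem~\ref{thm:existmany} with $d=2$ shows that a counterexample has $\log\log\frac1t\le6n+O(\log n)$. For (iii), Theorem~\ref{thm:existmany} shows that $\log\log\frac1t\le\nu\log\nu+O(\nu)$ is necessary. By Theorem~\ref{thm:nomany}, $\log\log\frac1t<\nu\log(\nu/9)$ is sufficient for large $\nu$.
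\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For thresholds $t\notin\{0,\frac12\}$, the games $\mathsf{C}_m$ are the smallest square 2-players counterexamples. Their linear growth in $1/t$ is particular to two players: for any fixed larger number of players, the least size grows doubly logarithmically.

Two constants remain undetermined. For three players, the coefficient of $\log\log\frac1t$ lies between $\frac16$ and $2$. For many players, the base of the inner exponential in $\tau(\nu,n)$ lies between $\nu/9$ and $3\nu$. Also, the games of Theorem~\ref{thm:nomany} are far from sparse, since most costs depend on a constant fraction of the players. It would be interesting to determine the least size under a many-players analogue of the normality condition of~\cite{GMM20}.

\end{document}
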